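# Two-Variable Logic with Counting over Finite Databases of Nested Sets and Records Is Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The sets and records stored in an object-oriented database are determined by their components, and none of them occurs inside itself. Description logics enforce neither property. Once inverse roles and number restrictions are applied to such values, this leads to wrong answers. We study reasoning under the actual semantics of values, taking as constraint language the whole two-variable fragment of first-order logic with counting. We prove that satisfiability over finite domains of values closed under components is decidable, with no bound on the size of sets or the depth of nesting. Sentences may use arbitrary additional unary and binary predicates, and a linear order in which components precede the values containing them. The problem is Ackermann-complete. With unbounded nesting, the lower bound holds already for the description logic ALUNI. We also obtain that the two-variable counting theory of finite transitive sets is Ackermann-complete. Decidability is lost if the order is arbitrary, or if a predicate for set inclusion or for occurrence at any depth is added.

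## 1. Introduction

Frame systems, semantic data models and object-oriented data models all describe a domain by means of classes. Calvanese, Lenzerini, and Nardi (1999) translated a representative of each family into one description logic, called ALUNI. One aim was to let each family borrow the constructs of the others while keeping reasoning decidable. In particular, they proposed to give object-oriented schemata the inverses and cardinality constraints of the Entity-Relationship model.

Their correspondence theorems treat the families separately, and the combination raises a new problem. A database contains *values*, built from objects by forming sets and records. Values are *extensional*: two sets with the same members, or two records with the same fields, are equal. They are also *well-founded*: no value occurs inside itself. A model of a knowledge base need not have either property. Calvanese et al. deal with duplicate tuples by taking copies of a model (their Lemma 4.7), and with cyclic values by unfolding (their Proposition 5.9). Neither method survives the combination. The empty set cannot be copied, and unfolding changes the number of values that contain a given component.

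We therefore ask whether one can reason about finite databases when inverses, counting and values are all present. We answer this for C², the two-variable fragment of first-order logic with counting, which contains ALUNI. A *value structure* has as its domain a finite set of values closed under components, and interprets membership and attributes literally. Our results are the following.

- Satisfiability of C² over value structures is decidable and Ackermann-complete (Theorems 4.2 and 5.3). Sentences may use further unary and binary predicates, and a linear order in which components come first.
- Class consistency and constraint implication for object-oriented schemata with C² constraints are Ackermann-complete (Theorem 5.2). The lower bound needs only ALUNI constraints, and uses values of unbounded depth. Hence no primitive recursive translation reduces these tasks to ordinary reasoning in ALUNI.
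- Deciding whether a C² sentence about ∈ holds in some finite transitive set is Ackermann-complete (Theorem 5.3).
- Satisfiability becomes undecidable with an arbitrary linear order, with set inclusion, or with occurrence at any depth (Theorem 5.4).

The closest earlier result is the decidability of C² over finite linear orders (Charatonik & Witkowski, 2016a), which accounts for well-foundedness alone. The main difficulty here is extensionality. It takes three variables to state, and it imposes nonlinear bounds, since $n$ objects give rise to only $n^2$ pairs and $2^n$ sets.

The proof has two parts. First, a counter machine builds a structure one element at a time. It keeps a token for each group of future values that have not yet been told apart. Second, an exchange argument supplies what such tokens cannot record, namely one-to-one correspondences that must agree with membership.

Section 2 defines the formalism. Section 3 replaces value structures by partial descriptions, called sketches, and contains the exchange argument. Section 4 generates sketches with counters. Section 5 gives the applications and the lower bounds. Sections 6 and 7 discuss related work and conclude.

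## 2. A Class-Based Language with Complex Values

### 2.1 Syntax

A *signature* is a finite set of unary and binary predicates. It contains the unary *sorts* `Obj`, `Set` and `Rec`, the binary predicates `member` and $<$, and a set $\mathcal A$ of binary predicates called *attributes*. We put $L=\{\mathtt{member}\}\cup\mathcal A$.

C² is first-order logic with equality, restricted to two variables and extended with the quantifiers $\exists^{\ge n}$, $\exists^{\le n}$ and $\exists^{=n}$. Numbers are written in binary.

ALUNI concepts have the forms $A$, $\neg A$, $C_1\sqcap C_2$, $C_1\sqcup C_2$, $\forall R.C$, $\exists^{\ge n}R$ and $\exists^{\le n}R$. Here $A$ is a unary predicate, and $R$ is a binary predicate $P$ or its inverse $P^-$. An assertion $A\preceq C$ says that all instances of $A$ belong to $C$. Such assertions are expressible in C². So are nominals, qualified number restrictions, and inclusions between boolean combinations of roles.

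### 2.2 Semantics

The *values* over a set of *objects* are defined inductively. Every object is a value. If $v_1,\dots,v_k$ are values, with $k\ge0$, then so are the set $\{v_1,\dots,v_k\}$ and, for distinct $a_1,\dots,a_k\in\mathcal A$, the record $[a_1{:}\,v_1,\dots,a_k{:}\,v_k]$. The $v_i$ are the *components* of this set or record.

**Definition 2.1** A *value structure* is a structure with the following properties.

- Its domain is a nonempty finite set of values that contains the components of each of its elements.
- `Obj`, `Set` and `Rec` denote the objects, sets and records of the domain.
- $\mathtt{member}(v,z)$ holds iff $v$ is a set containing $z$. For $a\in\mathcal A$, $a(v,z)$ holds iff $v$ is a record whose field $a$ is $z$.
- $<$ is a strict linear order in which every value comes after its components.

The remaining predicates are interpreted freely. A *value model* of a sentence is a value structure that satisfies it. ∎

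A suitable order always exists, so the last condition does not affect sentences without $<$.

**Example 2.2** The assertion
$$\mathtt{Person}\preceq\exists^{\ge2}\mathtt{member}^-\sqcap\forall\mathtt{member}^-.\exists^{\le1}\mathtt{member}$$
puts every person into two singletons. It has ordinary finite models containing a person, but no such value model. Likewise, $\mathtt{Rec}\preceq\exists^{\ge1}a^-$ is satisfied by an $a$-cycle, but none of its value models contains a record. ∎

It is convenient to describe value structures up to isomorphism. Let $\varphi_0$ be the C² sentence stating that:

- the sorts partition the domain;
- only sets have members, and only records have attributes;
- attributes are partial functions;
- $\ell(x,y)$ implies $y<x$, for each $\ell\in L$.

A *label* is a subset of $L$. In a linearly ordered structure, the label of a pair $z<v$ is $\{\ell\in L\mid \ell(v,z)\}$. The *row* of $v$ is the function that sends each $z<v$ to the label of $(z,v)$, and each $z\ge v$ to $\emptyset$.

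**Lemma 2.3** *A finite model of $\varphi_0$ in which $<$ is a linear order is isomorphic to a value structure iff no two sets, and no two records, have the same row.*

*Proof.* Necessity is clear. For sufficiency, proceed along $<$. Map each instance of `Obj` to a new object, and every other element to the set or record formed from the images of its components. By induction this map is injective, and hence an isomorphism onto a value structure. □

### 2.3 Reasoning

The basic task is *value satisfiability*: does a given sentence have a value model? We shall compute more. The *word* of a value structure lists its elements along $<$, and gives for each the set of unary predicates it satisfies. We shall describe the words of all value models of a sentence.

A *vector addition system with states* (VASS) is a finite automaton, possibly with empty moves, whose transitions also increment and decrement counters over $\mathbb N$. It has no zero tests. An accepting run leads from the initial state to the final state, and starts and ends with all counters zero. We use the following published result.

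**Theorem 2.4** (Leroux & Schmitz, 2019; Czerwiński & Orlikowski, 2021; Leroux, 2021) *Deciding whether a VASS has an accepting run is Ackermann-complete.*

Completeness refers to the class $\mathbf F_\omega$ of Schmitz (2016), under primitive recursive reductions. The class is closed under such reductions and under complement, and its complete problems are not primitive recursive.

## 3. Sketches

Throughout Sections 3 and 4 we fix a C² sentence $\varphi$.

### 3.1 Normal Form and Types

We apply to $\varphi\wedge\varphi_0$ the standard Scott normal form construction for C² (see Pratt-Hartmann, 2005). In polynomial time it yields a sentence
$$\varphi^*=\forall x\,\chi_1\ \wedge\ \forall x\forall y\,(x=y\vee\chi_2)\ \wedge\ \bigwedge_{h}\forall x\,\exists^{=c_h}y\,(f_h(x,y)\wedge x\ne y)$$
over a larger signature. Here $\chi_1$ and $\chi_2$ are quantifier-free, the $f_h$ are binary predicates, and $m=\sum_h c_h\ge1$. The sentence $\varphi^*$ implies $\varphi\wedge\varphi_0$, and every model of $\varphi\wedge\varphi_0$ with more than $m$ elements can be expanded to a model of $\varphi^*$.

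We write $x\to y$, and call $y$ a *successor* of $x$, if $x\neq y$ and $f_h(x,y)$ holds for some $h$. In a model of $\varphi^*$ each element has at most $m$ successors.

We use the following fact twice. A finite loopless digraph of out-degree at most $d$ can be properly colored with $2d+1$ colors, because each of its subgraphs has a vertex with at most $2d$ neighbors. In particular, a finite model of $\varphi^*$ can be colored with $2m^2+1$ colors so that
$$x\to y\to x'\ \text{ and }\ x\ne x'\quad\text{imply that $x$ and $x'$ have different colors.}\tag{1}$$
We add unary predicates that record the color of an element and the set of colors of its successors.

A *1-type* is a complete atomic description of one element. It is *legal* if it satisfies $\chi_1$ and $\neg\,x<x$, and specifies exactly one sort and one color. We say that $\alpha$ *points to* $\sigma$ if the color of $\sigma$ is among the successor colors recorded in $\alpha$.

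A *2-type* is a complete atomic description of a pair $(z,v)$ with $z<v$ and $\neg\,v<z$. It has a *lower* 1-type $\alpha$ (that of $z$), an *upper* 1-type $\sigma$, and a label $\lambda$. The triple $(\alpha,\sigma,\lambda)$ is its *shape*. It is *silent* if neither $z\to v$ nor $v\to z$. It is *legal* if:

- $\alpha$ and $\sigma$ are legal, and $\chi_2$ holds in both directions;
- in case it is not silent, $z\to v$ holds iff $\alpha$ points to $\sigma$, and $v\to z$ holds iff $\sigma$ points to $\alpha$.

All types in a colored value model of $\varphi^*$ are legal. Indeed, suppose that $x\to y$ and that $y$ has a successor $x'$ of the same color as $x$. Then $x'=x$ by (1), so $y\to x$.

A shape $(\alpha,\sigma,\lambda)$ is *mutual* if $\alpha$ and $\sigma$ point to each other, *ascending* if only $\alpha$ points to $\sigma$, and *descending* otherwise. We use the same terms for non-silent legal 2-types. Such a type thus has, respectively, both arrows, only $z\to v$, or only $v\to z$. A shape is *soft* if some legal silent 2-type has that shape.

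### 3.2 Definition of Sketches

**Example 3.1** Suppose that each committee is a set of persons, that `chair` is a bijection from committees to persons, and that $\mathtt{chair}(x,y)$ implies $\mathtt{member}(x,y)$. Then `chair` is a perfect matching inside the membership relation. Its existence is not a condition on any single set or person. Moreover, having different chairs does not make two committees different sets. ∎

Mutual 2-types represent matchings of this kind, and we attach extra information to them. Put $K=m+3$, and fix a set of $2mK+1$ *tints*, which serve as a second coloring.

A *port* is a non-silent legal 2-type. If it is mutual, it also carries a tint and one of three *modes*: *unique*, *uniform* or *mixed*. A *kind* consists of a legal 1-type $\tau$, a tint, a bit saying whether the element is a *king*, and two multisets of ports, Dn and Up, such that:

- the ports in Dn are descending or mutual, and have upper type $\tau$;
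- Dn contains at most one mutual port for each lower 1-type;
- the ports in Up are ascending or mutual, and have lower type $\tau$;
- the mutual ports in Up carry the tint of the kind;
- for each $h$, exactly $c_h$ of all these ports contain $f_h$ directed away from the element, that is, downwards in Dn and upwards in Up.

Thus a kind lists the connections of an element to its successors, and has at most $m$ ports. Let $p$ be $4m+2$ times the number of 1-types.

Consider *nodes* $1,\dots,n$, with $n\geq 1$, each having a kind. Consider also a partial function $e$ that assigns labels to pairs $z<v$. The pairs on which $e$ is defined are *entries*. The shape of an entry is given by its two 1-types and its label. A mutual port in $\mathrm{Dn}(v)$ *faces* $z$ if its lower type and its tint are those of $z$. It *claims* the entry $(z,v)$ if it is unique, faces $z$, and has label $e(z,v)$.

**Definition 3.2** These data form a *sketch* if the following conditions hold.

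*Row conditions*, for each node $v$:

- **(R1)** For each descending shape, there are at least as many entries $(z,v)$ of that shape as ports of that shape in $\mathrm{Dn}(v)$. The numbers are equal if the shape is not soft.
- **(R2)** Every entry $(z,v)$ whose shape is mutual and not soft is claimed. Every unique port in $\mathrm{Dn}(v)$ claims exactly one entry.
- **(R3)** If a uniform port in $\mathrm{Dn}(v)$ faces $z$ and $(z,v)$ is an entry, then the port has label $e(z,v)$.
- **(R4)** Let a mixed port in $\mathrm{Dn}(v)$ have lower type $\alpha$ and label $\mu$. Among the entries $(z,v)$ with $z$ of type $\alpha$, at least $K$ have label $\mu$ and at least $K$ do not. If $\mu=\emptyset$, the port does not face the last node $y$ for which $(y,v)$ is an entry with nonempty label.

*Column conditions*, for each node $z$:

- **(C1)** For each ascending shape, there are at least as many entries $(z,v)$ of that shape as ports of that shape in $\mathrm{Up}(z)$. The numbers are equal if the shape is not soft.
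- **(C2)** The multiset of ports claiming entries $(z,v)$ equals the multiset of unique ports in $\mathrm{Up}(z)$.

*Global conditions*:

- **(G1)** There are at most $p$ kings, and every pair containing a king is an entry. For any two non-kings $z<v$, some legal silent 2-type has the 1-type of $z$ as lower type and that of $v$ as upper type.
- **(G2)** For each uniform or mixed port, there is a bijection from its occurrences in the multisets Up to its occurrences in the multisets Dn that sends each occurrence to one at a later node.
- **(G3)** Let $v<v'$ be two sets or two records. Then either $e(z,v)$ and $e(z,v')$ are defined and different for some $z<v$, or $e(z,v')$ is defined and nonempty for some $z$ with $v\le z<v'$.

The sketch is *total* if every pair $z<v$ is an entry. Its *word* is read off the 1-types, restricted to the signature of $\varphi$. ∎

Condition (G3) guarantees extensionality however the missing labels are chosen. The bijections in (G2) are not required to agree with the labels, and this is what will allow counters to check them.

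### 3.3 Relationship between Sketches and Value Structures

**Proposition 3.3** *For every value model of $\varphi$ with more than $m$ elements there is a total sketch with the same word.*

*Proof.* Expand the model to a colored model of $\varphi^*$. Take its elements as nodes and its labels as $e$.

Let the first $2m+1$ and the last $2m+1$ elements of each 1-type be kings. If $z<v$ are not kings, then $2m+1$ elements of the type of $z$ precede $2m+1$ elements of the type of $v$. At most $2m(2m+1)$ of the resulting $(2m+1)^2$ pairs are non-silent. This gives (G1).

Let $(z,v)$ be a non-silent mutual pair with label $\mu$. Consider the elements $y<v$, other than $z$, that have the 1-type of $z$. Let $Z^=$ contain those for which $(y,v)$ has label $\mu$, and let $Z^{\ne}$ contain the others. We choose the mode of the pair, and impose requirements on tints, as follows.

- If $|Z^=|<K$, the mode is unique. The tint of $z$ must differ from all tints in $Z^=$.
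- Otherwise, if $|Z^{\neq}|<K$, the mode is uniform. The tint of $z$ must differ from all tints in $Z^{\ne}$.
- Otherwise the mode is mixed. If $\mu=\emptyset$, the tint of $z$ must differ from that of the last component of $v$. This component exists and is not $z$.

Each $z$ lies in at most $m$ such pairs, so the requirements form a loopless digraph of out-degree at most $mK$. Choose tints that meet them, and give each such pair the tint of its lower element. Let Dn and Up list the ports that connect an element to its earlier and later successors. By (1), no element has non-silent mutual connections with two elements of the same 1-type. Hence we obtain kinds.

Conditions (R1), (C1) and (G2) are witnessed by the model itself, and (G3) follows from Lemma 2.3. Conditions (R3) and (R4) follow from the choice of modes and tints. By the same choice, each unique port claims exactly the pair it came from. This gives (C2) and the second part of (R2).

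Finally, let $(z,v)$ have a mutual shape that is not soft. Then this pair is non-silent, and so would be $(y,v)$ for any $y\in Z^=$. By (1), $Z^=$ is empty. The mode is therefore unique, and the entry is claimed. □

For the converse we use structures in which some mutual connections have yet to be installed.

**Definition 3.4** A *draft* is a structure on $1<\dots<n$ all of whose types are legal, together with a set of *pending* pairs. Each pending pair has a *target*, which is a non-silent legal mutual 2-type agreeing with its 1-types. We require:

- **(D1)** No two sets, and no two records, have the same row.
- **(D2)** Giving all pending pairs their targets yields a model of $\varphi^*$.

For each pending pair $(z,v)$, with target label $\mu$, we also require:

- **(D3)** All pairs $(y,v)$ with $y<v$ of the same 1-type as $z$ are silent, and only $(z,v)$ among them is pending. At least $K$ of them have label $\mu$. At least $K$ of them, including $(z,v)$, do not.
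- **(D4)** If $\mu=\emptyset$, the row of $v$ is nonempty at some position after $z$. ∎

Installing a target changes a row, and may make it equal to another row. The following exchange avoids this.

**Lemma 3.5** *A draft with a pending pair can be transformed into a draft with the same 1-types and one pending pair fewer.*

*Proof.* Let $(z,v)$ be pending, with target label $\mu$. Let $r$ be the row of $v$, and let $u$ be the last position at which $r$ is nonempty. By (D3), $u$ exists. Also by (D3), we can choose a set $P$ of $2K$ nodes before $v$, containing $z$ and all of the same 1-type, such that $r$ takes the value $\mu$ exactly $K$ times on $P$.

Call a node $w$ *pinned* if, for some $y\in P\cup\{u\}$, either $y\to w$ or $(y,w)$ is pending. By (D2), at most $m(2K+1)$ nodes are pinned. The node $v$ is one of them.

*Choosing a new row.* Consider the rows $r'$ obtained from $r$ by permuting its values on $P$, subject to two requirements: $r'(z)=\mu$, and $r'(\max P)\ne\emptyset$ in case $\max P\ne z$. We may choose freely the $K$ positions of $P$ that carry $\mu$, except that $z$ must be among them and the status of one more position may have to be fixed. Hence the number of such rows is at least
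$$\binom{2K-2}{K-2}\ \ge\ \binom{2m+4}{2}\ =\ 2m^2+7m+6\ >\ m(2K+1).$$
Choose one, $r'$, that is not the row of any pinned node. Let $\rho$ be a permutation of $P$ that turns $r$ into $r'$. We have
$$r'\text{ is nonempty at some position}\ \ge\max P.\tag{2}$$
This is immediate unless $z=\max P$ and $\mu=\emptyset$, and in that case it follows from (D4).

*The exchange.* Permute the 2-types of the pairs $(y,v)$, $y\in P$, according to $\rho$. They are all silent and have the same lower type. The pair $(z,v)$ now has label $\mu$. Give it its target, and remove it from the pending pairs. The row of $v$ is now $r'$.

Suppose that $v$ is a set or a record, and that another node $w$ of the same sort has row $r'$. By (D1) there is only one such $w$. It is not pinned, and by (2) it comes after all of $P$. So none of the pairs $(y,w)$, $y\in P$, is pending or has $y\to w$. Permute their 2-types according to $\rho^{-1}$. The row of $w$ becomes $r$.

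*Verification.* All types are still legal. Either $v$ has received a row that causes no conflict, or $v$ and $w$ have exchanged rows. So (D1) holds.

The permutation at $v$ moves only silent types. The permutation at $w$ moves only silent types and arrows leaving $w$. Hence, with all targets installed, each node has as many $f_h$-successors as before, and (D2) holds.

It remains to consider the other pending pairs $(z',v)$ and $(z',w)$. In both cases $z'\notin P$: in the first by (D3), and in the second because $w$ is not pinned. The types of these pairs are therefore unchanged. For $(z',v)$, the 1-type of $z'$ differs from that of $z$, so (D3) is unaffected. For $(z',w)$, we have only permuted 2-types with equal lower type, which preserves (D3).

Suppose that such a pair has target label $\emptyset$. Consider first $(z',v)$, for which $z'<u$ by (D4). If $u\notin P$, then $r'(u)\neq\emptyset$. If $u\in P$, then (2) gives a nonempty position $\ge u$. So (D4) is preserved. Now consider $(z',w)$. By (D3), $r(z')=r'(z')\ne\emptyset$, so $z'\le u$. Since $w$ is not pinned, $z'\ne u$. Thus the new row $r$ of $w$ is nonempty after $z'$, as (D4) requires. □

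**Proposition 3.6** *For every sketch there is a value model of $\varphi$ with the same word.*

*Proof.* We assign 2-types to the pairs of nodes in four steps.

1. Using (R1), place the descending ports of each $\mathrm{Dn}(v)$ on distinct entries $(z,v)$ of the same shape. Using (C1), do the same with the ascending ports of each $\mathrm{Up}(z)$.
2. Give every claimed entry the port that claims it.
3. Suppose that (G2) matches an occurrence of $q$ in $\mathrm{Up}(z)$ with one in $\mathrm{Dn}(v)$. Then $q$ faces $z$. If $(z,v)$ is not an entry, or has the label of $q$, place $q$ on it. Otherwise $q$ is mixed, by (R3), and we declare $(z,v)$ pending with target $q$.
4. Give every remaining entry, including the pending ones, a legal silent type of its own shape. These shapes are soft by (R1), (C1) and (R2). Give every remaining pair that is not an entry a legal silent type, using (G1).

No pair is used twice in Steps 1–3. Indeed, its 1-types determine whether it can receive descending, ascending or mutual ports, and $\mathrm{Dn}(v)$ has at most one mutual port for each lower type.

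All entries keep their labels, so (G3) gives (D1). By (R2), (C2) and (G2), once the targets are installed each node is connected to its successors by exactly the ports of its kind. This gives (D2). Conditions (D3) and (D4) follow from (R4), using again that there is only one mutual port for each lower type.

We thus have a draft. Repeated use of Lemma 3.5 removes all pending pairs. The result satisfies $\varphi^*$, and hence $\varphi\wedge\varphi_0$. By (D1) and Lemma 2.3 it is isomorphic to a value structure. □

## 4. Reasoning with Counters

### 4.1 The VASS of a Sentence

Put $H=p+K$. We count only up to $H$, and write $\oplus$ for addition capped at $H$. The *census* of a set of nodes gives the capped number of its nodes of each kind. We write $1_k$ for the census of one node of kind $k$.

The *row summary* of $v$ gives the capped number of entries $(z,v)$ for each kind of $z$ and each label. It also gives the kind of the last $z$, if any, for which $e(z,v)$ is nonempty. The *column summary* of $z$ gives the capped number of entries $(z,v)$ for each kind of $v$ and each label. Since $H$ exceeds $m$ and $K$, the row and column conditions of a node depend only on its kind and its two summaries.

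A *token* stands for a group of nodes still to be generated. It consists of a census $g$, a row summary $d$ common to the group, and two bits, *blocked* and *marked*.

The VASS $V_\varphi$ has one counter for each possible token, so that it stores a multiset of tokens. It also has one counter for each uniform or mixed port. Its finite control stores the total number of kings, the number of kings generated so far, and the set of 1-types of the non-kings generated so far. It also stores the kind and the column summary of the current node.

**Start.** The machine creates one token whose census involves only kinds of sets, and one whose census involves only kinds of records. It also creates any number of tokens whose census consists of one object. The censuses are guessed, with at most $p$ kings in total. These tokens are unblocked and unmarked, and have the empty row summary.

**Rounds.** Each round generates one node, in three phases.

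1. *Selection.* Remove an unblocked token $(g,d)$, and choose $k$ and $g'$ with $g=g'\oplus1_k$. Check that:
   - $k$ and $d$ satisfy the row conditions;
   - $d$ has as many entries at kings as there were kings generated in earlier rounds;
   - if $k$ is not a king, the silent types required by (G1) exist for all earlier non-kings.

   Decrement the counters of the uniform and mixed ports in Dn, and then increment those in Up, with multiplicities. Read the letter of $k$. Put the token back with census $g'$, now blocked.

2. *Splitting.* Start with an empty column summary, and do the following any number of times. Remove an unmarked token $(g,d)$ and choose a decomposition $g=\bigoplus_{\lambda\subseteq L}g_\lambda$. For each $\lambda$, create a marked token with census $g_\lambda$, whose row summary is $d$ extended by an entry of kind $k$ and label $\lambda$. This token is blocked iff $\lambda=\emptyset$ and the removed token was blocked. Add each $g_\lambda$ to the column summary under the label $\lambda$.

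3. *Closing.* Check the column conditions. Check that the column summary has as many entries at kings as there are kings still to be generated. Then unmark any number of tokens, and delete any number of tokens with census zero.

After any round the machine may enter its final state.

The machine cannot test whether it has split every token in a round. The tokens it skips correspond to the pairs of a sketch that are not entries.

### 4.2 Relationship between Runs and Sketches

**Proposition 4.1** *$V_\varphi$ accepts the word of every total sketch, and every word it accepts is the word of a sketch.*

*Proof.* Take a total sketch. Before round $z$, group the nodes $v\ge z$ as follows. Each object forms a group by itself. Two sets, or two records, are in the same group if their labels agree at all positions before $z$.

The run keeps one token for each group, with its true census and row summary. In round $z$ it selects $z$ from its group, splits every token according to the labels $e(z,\cdot)$, unmarks all tokens, and deletes the empty ones. All checks succeed. By (G2), the port counters stay nonnegative and end at zero.

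We must also show that the token of $v'$ is unblocked when $v'$ is to be selected. If it were blocked, some $v<v'$ would have been selected from a group containing $v'$, and $e(z,v')=\emptyset$ would hold for all $z$ with $v\le z<v'$. This contradicts (G3).

Conversely, take an accepting run, and let its rounds be the nodes. Whenever a counter is decremented, fix one of the tokens it holds as the one removed. The tokens then form a forest, in which the children of a token are those that replace it. Let $N(t)$ be the set of nodes selected from $t$ or from its descendants. No token is left at the end, so all leaves have census zero. By induction from the leaves, the census in $t$ is the census of $N(t)$.

Put $e(z,v)=\lambda$ if a split in round $z$ creates, for the label $\lambda$, a token $t$ with $v\in N(t)$. In that case $v>z$. Because of the marks, the sets $N(t)$ of the tokens created by splits in one round are pairwise disjoint. Hence $e$ is well defined, and the summaries checked by the machine are the true row and column summaries. So the row and column conditions hold.

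Since $p<H$, kings are counted exactly, and the checks give (G1). For (G2), match the $i$-th increment of each port counter with its $i$-th decrement, which occurs in a later round.

For (G3), let $v<v'$ be two sets or two records. They belong to $N(t)$ for the same initial token $t$. Consider the last token whose set contains both. There are two possibilities.

- The token is split in some round $z$. Then $z<v$, and $e(z,v)\neq e(z,v')$.
- The node $v$ is selected from it. Then $v'$ passes to a blocked token. As $v'$ is eventually selected from an unblocked token, it receives a nonempty label in some round $z$ with $v\le z<v'$. □

**Theorem 4.2** *Given a C² sentence $\varphi$, one can construct in elementary time a VASS that accepts exactly the words of the value models of $\varphi$. In particular, value satisfiability of C² is decidable and belongs to $\mathbf F_\omega$.*

*Proof.* By Propositions 3.3, 3.6 and 4.1, $V_\varphi$ accepts only words of value models, and accepts all those of length greater than $m$. The shorter ones can be found by exhaustive search, using Lemma 2.3, and added to the finite control. The numbers of types, kinds, summaries and tokens are bounded by a tower of exponentials of fixed height in $|\varphi|$. The last claim follows from Theorem 2.4. □

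**Corollary 4.3** *It is decidable whether a C² sentence has a value model in which the cardinalities of the unary predicates satisfy a given formula of Presburger arithmetic.*

*Proof.* The formula defines a computable semilinear set (Ginsburg & Spanier, 1966). Let the VASS of Theorem 4.2 count the instances of the predicates in new counters. At the end, let it choose one linear set, subtract the base vector, and subtract the periods any number of times. □

## 5. Object-Oriented Data Models and Finite Sets

### 5.1 Schemata with Constraints

We recall the model of Calvanese et al. (1999, Section 5). A *schema* $\mathcal S$ lists class names and attributes, and declares superclasses and a type for each class. Types are built from class names by union, set and record constructors. Record types are open, so a record may have fields that its type does not mention.

An *instance* consists of a finite set of objects, here assumed nonempty, an extension for each class, and a value for each object. It is *legal* if it respects the declarations. Its *active values* are the objects, their values, and everything nested in these. They form a value structure in which the class names denote their extensions and a predicate `value` links each object to its value.

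A *constraint* is a C² sentence over the class names, the sorts, `value` and $L$. It is evaluated in this structure. Given a schema and finitely many constraints, we consider the legal instances that satisfy the constraints. *Class consistency* asks whether a given class is nonempty in one of them. *Implication* asks whether a further constraint holds in all of them.

**Proposition 5.1** *Class consistency and non-implication reduce in polynomial time to value satisfiability of C².*

*Proof.* A value structure arises from an instance iff three conditions hold:

- `value` is a function defined exactly on the objects;
- classes contain only objects;
- every set or record is a component of some element or the value of some object.

The last condition suffices because a chain of ever larger containers must end, and it can end only in the value of an object. All three conditions are expressible in C².

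Translate types as Calvanese et al. do. Unions become disjunctions, a set type becomes $\mathtt{Set}\sqcap\forall\mathtt{member}.T$, and a record type becomes the conjunction of `Rec` with $\exists^{=1}a_i\sqcap\forall a_i.T_i$ for each field. By induction, on a value structure the translation of a type denotes exactly the elements of that type. Hence legality is expressible in C² as well. It remains to conjoin the constraints, and either the nonemptiness of the class or the negation of the constraint to be tested. □

For the lower bounds, we take a VASS in which each transition increments or decrements one counter by one. We assume that the initial state $q_0$ differs from the final state $q_f$, and that no transition leaves $q_f$. Any VASS can be put in this form in elementary time. A path from $q_0$ to $q_f$ is an accepting run iff, for each counter, the decrements can be matched bijectively with earlier increments.

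**Theorem 5.2** *Class consistency and implication for schemata with C² constraints are Ackermann-complete. They are Ackermann-hard already when all constraints are ALUNI assertions.*

*Proof.* The upper bound follows from Proposition 5.1 and Theorem 4.2.

Given a VASS, take an attribute $a_t$ for each transition $t$ and an attribute $b_c$ for each counter $c$. The schema has one class $C$, whose type is "set of $C$".

Boolean combinations of number restrictions can be written as ALUNI concepts, and we use two families of them. For $q\ne q_f$, the concept $\mathit{Next}_q$ says that, for some $t$ leaving $q$, the element has exactly one $a_t^-$-neighbor and no $a_{t'}^-$-neighbor for $t'\ne t$. The concept $\mathit{Next}_{q_f}$ says that it has no $a_t^-$-neighbor for any $t$. For a transition $t$ entering $q$, the concept $\mathit{Step}_t$ says that the element:

- has the field $a_t$, and no field $a_{t'}$ with $t'\ne t$;
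- has the field $b_c$ iff $t$ decrements $c$;
- has exactly one $b_c^-$-neighbor if $t$ increments $c$, and none otherwise;
- belongs to $\mathit{Next}_q$.

The constraints are:
$$\begin{aligned}
\mathtt{Rec}&\preceq\textstyle\bigsqcup_t\mathit{Step}_t,\\
\mathtt{Set}&\preceq\exists^{\le0}\mathtt{member}\sqcap\mathit{Next}_{q_0},\\
\mathtt{Set}&\preceq\exists^{\le0}b_c^-\quad\text{for each counter }c,\\
\mathtt{Obj}&\preceq\exists^{\le0}a^-\quad\text{for each attribute }a.
\end{aligned}$$

Suppose that $C$ is nonempty in a legal instance satisfying them. Then some set is active, and by extensionality the only active set is $\emptyset$. Call the $a_t$-field of a record its predecessor. It is a record or $\emptyset$, and no value is the predecessor of two records. By well-foundedness, every record leads back to $\emptyset$. So the records form a single chain $r_1,\dots,r_n$ above $r_0=\emptyset$.

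By the concepts $\mathit{Next}_q$, the transitions along this chain form a path from $q_0$ to $q_f$. The attribute $b_c$ is a bijection from the decrements of $c$ to its increments. If it leads from $r_i$ to $r_j$, then $j<i$, since otherwise $r_i$ would occur inside itself. So the path is an accepting run.

Conversely, let $t_1,\dots,t_n$ be an accepting run. Put $r_0=\emptyset$. Let $r_i$ be the record with the field $a_{t_i}{:}\,r_{i-1}$ and, if $t_i$ is a decrement of $c$ matched with $t_j$, the field $b_c{:}\,r_j$. Take one object in $C$ with value $\emptyset$, and one outside $C$ with value $r_n$. This instance is legal and satisfies the constraints.

Finally, $C$ is inconsistent iff the assertion $C\preceq\neg C$ is implied. □

Consequently, no primitive recursive function bounds the number of active values needed to populate a consistent class. Ordinary reasoning in ALUNI is elementary, over both finite and unrestricted models. So no primitive recursive translation into it can be correct for schemata with ALUNI constraints on their values. The translation of Calvanese et al. concerns schemata without such constraints.

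### 5.2 Finite Transitive Sets

A set is *transitive* if it contains the members of its members. The nonempty finite transitive sets are exactly the domains of the value structures in which every element is a set.

**Theorem 5.3** *Value satisfiability of C² is Ackermann-complete. So is the problem of deciding whether a C² sentence whose only non-logical symbol is $\in$ holds in some nonempty finite transitive set.*

*Proof.* The second problem reduces to the first by conjoining $\forall x\,\mathtt{Set}(x)$. By Theorem 4.2, it suffices to prove the second problem hard.

Number the transitions of a VASS $1,\dots,k$. Put $\bar0=\emptyset$ and $\overline{i+1}=\{\bar i\}$. Each $\bar i$ is definable by a C² formula of size $O(i+1)$. Call a set a *step* if it contains $\bar0$ and some other element. Call it a *box* if it is a singleton whose member is a step. The following statements are expressible in C².

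- Each step contains exactly one of $\bar1,\dots,\bar k$, which names its transition.
- Each step contains at most one step and belongs to at most one. Exactly one step contains no step.
- A step that contains no step leaves $q_0$, and a step that belongs to no step enters $q_f$. If $y\in x$ are steps, then $x$ leaves the state that $y$ enters.
- For each counter $c$, each step incrementing $c$ belongs to exactly one box. Each such box belongs to exactly one step decrementing $c$, and each step decrementing $c$ contains exactly one such box.

In a finite transitive model the steps form a single chain. By well-foundedness, the boxes match decrements with earlier increments, so the chain is an accepting run.

Conversely, given an accepting run $t_1,\dots,t_n$, let $r_i$ consist of $\bar0$ and $\overline{t_i}$, together with $r_{i-1}$ if $i>1$, and with $\{r_j\}$ if $t_i$ is a decrement matched with $t_j$. The least transitive set having $r_n$ as a member is a model. □

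### 5.3 Limits of Decidability

**Theorem 5.4** *Value satisfiability of C² becomes undecidable under each of the following changes:*

1. *$<$ is allowed to be an arbitrary linear order;*
2. *a predicate for proper inclusion between sets is added;*
3. *a predicate for the transitive closure of the component relation is added.*

*Proof.* (1) Require that all elements be sets, and that any two distinct elements be related by `member`. Then `member` is a linear order, the von Neumann ordinals give domains of every positive size, and $<$ is an independent second order. Finite satisfiability of C² with two linear orders is undecidable (Charatonik & Witkowski, 2016a, Corollary 3.3).

(2, 3) Let $\lhd$ be the new predicate, which is transitive. It is undecidable whether a finite set of tiles admits a doubly periodic tiling of the plane (Gurevich & Koryakov, 1972). Given a set of tiles, we state the following about a nonempty class $G$.

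- Each element of $G$ carries one tile and one pair of coordinates in $\mathbb Z_4^2$.
- Two relations $f$ and $g$ are permutations of $G$. They add $(1,0)$ and $(0,1)$ to the coordinates, and respect horizontal and vertical matching of tiles, respectively.
- On each $f$-edge, the end with even first coordinate is $\lhd$-below the other end. The same holds for $g$ and the second coordinate.
- An element with two even coordinates is $\lhd$-below at most one element of $G$ with any given coordinates.

Let $x$ have two even coordinates, and let $i,j\in\{-1,1\}$. Both $f^ig^jx$ and $g^jf^ix$ lie above $x$ and have the same coordinates, so they are equal. For any $y\in G$, one of $y$, $fy$, $gy$ and $fgy$ has two even coordinates, and the corresponding equation gives $fgy=gfy$. So $f$ and $g$ commute. Since $G$ is finite, they define a doubly periodic tiling.

Conversely, such a tiling gives a tiled torus whose sides are multiples of 4. Orient its edges as above, and let $\prec$ be the transitive closure. A point with two even coordinates lies below only its eight neighbors, whose coordinates are distinct. Take an object $o_y$ for each point $y$. Represent a point $x$ by the set consisting of $o_x$ and, for each $y\prec x$, both $o_y$ and the representative of $y$. On the representatives, both readings of $\lhd$ coincide with $\prec$, so we obtain a value model. □

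## 6. Related Work

### 6.1 Complex Values in Class-Based Formalisms

Calvanese, De Giacomo, and Lenzerini (1995) and Calvanese (1996) use well-foundedness constructs to model structured objects, while reasoning over possibly infinite models. For finite models without such constructs, Lutz, Sattler, and Tendera (2005) prove that reasoning with inverses and qualified number restrictions is EXPTIME-complete. Artale, Franconi, Peñaloza, and Sportelli (2017) treat tuples as objects in a logic that reduces to this setting. Kotek, Šimkus, Veith, and Zuleger (2014) add reachability conditions over finite structures. None of these results covers finite domains of extensional, well-founded values with counting in both directions.

In computable set theory, Omodeo and Policriti (2012) decide the $\exists^*\forall^*$ prefix class. Their quantifiers range over the universe of sets. Ours may alternate freely and count, but use two variables and range over a finite transitive set. Cantone and Ursino (2026) prove NEXPTIME-completeness for boolean set constraints with Cartesian products. Cantone (2026) does the same for linear constraints combined with inequalities $x\le yz$, which is the kind of bound that pairs impose. These two languages are quantifier-free.

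### 6.2 Reasoning in Two-Variable Logics

Finite satisfiability of C² is NEXPTIME-complete (Pratt-Hartmann, 2005). It remains so with two forests (Charatonik & Witkowski, 2016b), but in a forest a component cannot be shared. Charatonik and Witkowski (2016a) show that with one linear order the problem is equivalent to VASS reachability under elementary reductions. Their decidability theorem is the case of Theorem 4.2 in which every element is an object. What we add is extensionality, an axiom with equality and prefix $\forall\forall\exists$. That prefix class is undecidable in general (Goldfarb, 1984).

Several of our tools are borrowed. Kings go back to Grädel, Kolaitis, and Vardi (1997). Silent types, colorings and descriptions of an element by its outgoing connections follow Pratt-Hartmann (2005). Matching increments with decrements, used in (G2) and in the lower bounds, appears in Bojańczyk, David, Muscholl, Schwentick, and Segoufin (2011) and in Charatonik and Witkowski (2016a). Passes over a counter that may stop early are standard for VASS (see Hopcroft & Pansiot, 1979). Closing a grid by counting along a transitive relation follows Kazakov, Sattler, and Zolin (2007). Exchanging connections to remove duplicates occurs in Lemma 4.7 of Calvanese et al. (1999), where it takes place between copies of a model.

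To our knowledge, the tokens for groups of undistinguished values are new, as are the three modes and the exchange of Lemma 3.5, which adds no elements.

## 7. Conclusions

Inverses, number restrictions and complex values can be combined without losing decidability over finite databases, and the constraint language can be all of C². The resulting problem has the complexity of VASS reachability. This complexity is reached already by ALUNI, and by C² with membership as its only predicate.

Our lower bounds use values of unbounded depth. A bound on depth is expressible in C², so that case is also decidable, but we have not determined its complexity. We have not considered infinite databases.
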